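# The Power Margin Needed for Blind Pilot Decontamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power margin needed for pilot decontamination is determined for a massive MIMO uplink in Rayleigh fading, where the number $T$ of users per cell, the number $R$ of antennas and the coherence time $C$ grow proportionally. For the subspace projection of Müller, Cottatellucci and Vehkaperä, the approximate conditions for bulk separation are replaced by a necessary and sufficient one that admits general power profiles and noise. The margin of that method does not vanish as the system grows, whereas the best possible margin does. Assume square QAM, fixed noise power, the same pilots in all $L+1$ cells, and a total number of users that is a fraction less than one of both $R$ and $C$. For in-cell power $P$ and interference power $I$, both bounded and bounded away from zero, error-free detection has a sharp threshold at $\ln(P/I)=2\sqrt{(\ln T)/R}$. It is attained in polynomial time if $C\ge c_0(L+1)^3T$, where $c_0$ depends only on the constellation.

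## I. Introduction

In [1], the reuse of pilots in neighboring cells was identified as the effect that limits massive MIMO with linear channel estimation. Following the eigenvalue-based estimator of [2], Müller, Cottatellucci and Vehkaperä [3] proposed to project the received signal onto its $T$ dominant singular vectors. This suppresses interference if the users of interest are strong enough for their eigenvalues to form a separate bulk. Two approximate conditions for such a separation were derived in [3]. Both assume small load and equal interference powers, and they disagree with each other.

Exact separation conditions were later given in [4] for a fixed number of users. Approximations for physical channel models appear in [5]. The separation of extensively many signals from white noise is studied in [6] by the replica method. The methods of [7], [8] exploit differences between the spatial covariance matrices of the users, which are all proportional to the identity here.

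A second line of work exploits non-Gaussian data. Independent component analysis (ICA) is applied to pilot contamination in [9]–[11], and [9] recognizes in-cell users by the energy of their estimated channels. However, there is evidence that generic polynomial-time ICA needs a number of samples quadratic in the number of sources [12]. Side information, such as good initial vectors, is known to help [13]. A replica calculation [14] predicts large gains for Bayes-optimal estimation with different pilots in different cells, and leaves an efficient implementation open.

We go beyond these results in two steps, both with a number of users proportional to $R$ and $C$.

First, we find the exact separation condition for the method of [3]. For equal powers, fixed noise and small load, the critical margin is
$$P/I-1\simeq(1+L^{1/3})^{3/2}\sqrt{T/R+T/C}.$$
We also show that linear detection after the projection has a mean-square error floor, even when the bulks separate.

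Second, under the assumptions listed in the abstract, we reduce the margin to $2\sqrt{(\ln T)/R}$ and remove all errors. No receiver can improve the constant 2. The polynomial-time receiver needs a coherence time only linear in $T$, because it uses the contaminated pilots as side information.

Section II fixes the model and Section III describes the receiver. Section IV states the results, Section V evaluates them, and Section VI concludes. The proofs are in the appendices.

## II. System Model

There are $n=L+1\ge2$ cells and $K=nT$ users. Users $1,\dots,T$ belong to the cell of interest. During $C$ data symbols its base station receives
$$Y=GX+N\in\mathbb C^{R\times C}. \tag{1}$$
The columns of $G$ are $\mathbf g_i\sim\mathcal{CN}(0,p_i\mathbf I)$, and the entries of $N$ are $\mathcal{CN}(0,W)$. The entries of $X$ are identically distributed with zero mean, unit variance and finite fourth moment. All these variables are independent. We write $\mathbf x_i$ for the rows of $X$ and $X_0$ for its first $T$ rows.

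All cells use the same $T$ orthogonal pilots, sent in $T$ further symbols. Let $\mathcal G_k\ni k$ be the set of the $n$ users of pilot $k$, with indicator vector $\mathbf 1_k$. Correlation with this pilot gives
$$\mathbf r_k=G\mathbf 1_k+\mathbf w_k,\qquad \mathbf w_k\sim\mathcal{CN}(0,(W/T)\mathbf I), \tag{2}$$
with independent noise.

We let $T\to\infty$ with $L$ fixed and
$$T/R\to\alpha\in(0,\infty),\qquad C/R\to\kappa\in(0,\infty).$$
The abbreviation whp means with probability tending to one. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $A^+$ is the pseudoinverse, and $\Pi^\perp=\mathbf I-\Pi$ for a projector $\Pi$.

## III. Proposed Algorithm

In this section the symbols are uniform on a square QAM constellation $\mathcal A$, with QPSK included. Let $\mathcal U=\{\pm1,\pm\mathrm j\}$.

### A. General Idea

We recover the data of all $K$ users and only then decide which users belong to the cell. That decision compares $n$ channel norms at a time. These fluctuate on the relative scale $R^{-1/2}$, whereas an eigenvalue bulk has a width that does not vanish.

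Let $\Pi$ project onto the $K$ dominant right singular vectors of $Y$. The *exhaustive search* lists the row vectors in
$$\mathcal S=\{\mathbf x\in\mathcal A^C:\ \|\mathbf x\Pi^\perp\|_\infty\le C^{-1/3}\}. \tag{3}$$

To avoid exponential complexity, we use fourth-order cumulant matrices as in [15]. For a column $\mathbf s$ of $X$ and a unit vector $\mathbf v$, independence and $\mathsf E s_1^2=0$ give
$$\mathsf E\,|\mathbf v^\dagger\mathbf s|^2\,\mathbf s\mathbf s^\dagger=\mathbf I+\mathbf v\mathbf v^\dagger-\gamma\,\mathrm{diag}(|v_i|^2),\qquad \gamma=2-\mathsf E|s_1|^4>0. \tag{4}$$
After whitening, the contaminated estimate (2) supplies $\mathbf v\approx\mathbf 1_k/\sqrt n$. The last term of (4) then reveals the $n$-dimensional subspace of the users who share pilot $k$. The remaining search takes place in fixed dimension.

### B. Detailed Algorithm

Choose disjoint sets $\mathcal C_1,\mathcal C_2,\mathcal C_3$ of $m=\lfloor C/3\rfloor$ columns each, and put $\delta=\sqrt{K/m}$. The *fast search* has four steps.

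1. Let $S_1\Delta_1V_1^\dagger$ be the rank-$K$ truncated singular value decomposition of the columns $\mathcal C_1$ of $Y$. Put $F=\sqrt m\,\Delta_1^{-1}S_1^\dagger$, and let $\mathbf z_\ell$ be the columns of $FY$. For $j=2,3$ define
$$M_j(\mathbf v)=\frac1\gamma\Big[\mathbf I+\mathbf v\mathbf v^\dagger-\frac1m\sum_{\ell\in\mathcal C_j}\min\{|\mathbf v^\dagger\mathbf z_\ell|^2,1/\delta\}\,\mathbf z_\ell\mathbf z_\ell^\dagger\Big].$$
2. For each $k$, put $\mathbf v_k=F\mathbf r_k/\|F\mathbf r_k\|$. Let $\mathcal V_k$ be the eigenspace of the $n$ largest eigenvalues of $M_2(\mathbf v_k)$.
3. Draw $\lceil2\cdot4^L\ln K\rceil$ independent uniform unit vectors $\mathbf v$ from each $\mathcal V_k$. Whenever the largest eigenvalue of $M_3(\mathbf v)$ is at least $3/5$, keep its unit eigenvector $\mathbf u$.
4. For each kept $\mathbf u$, multiply $\mathbf u^\dagger FY$ by the $C$-th root of unity that brings it closest to $\mathcal A^C$, and round it to $\hat{\mathbf x}\in\mathcal A^C$. Then replace $\hat{\mathbf x}$ by the rounding of $\hat{\mathbf x}\Pi$, repeating this $\lceil\log_2C\rceil$ times. List the results.

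The truncation in Step 1 is borrowed from phase retrieval [16], and Step 4 is a variant of the iteration in [17]. For fixed $L,\alpha,\kappa$, the cost is dominated by $O(T\ln T)$ matrix products and eigendecompositions of size $O(T)$.

### C. Identifying Signals of Interest

Form $\hat X$ from either list, keeping one row from each class of rows that agree up to a factor in $\mathcal U$. Put $\hat G=Y\hat X^+$, and round the entries of $\hat G^+\mathbf r_k$ to $\mathcal U\cup\{0\}$. The nonzero entries indicate the users of pilot $k$ and their rotations, which are then undone. Among these users, select the one with the longest column in $\hat G$, as in the energy test of [9]. The receiver does not need to know the powers.

## IV. Performance Analysis

### A. Exact Condition for Bulk Separation

We first determine what the projection of [3] achieves.

**Assumption A.** The load satisfies $\alpha<\min\{1,\kappa\}$, and $W/R\to w\in[0,\infty)$. The powers are uniformly bounded, with $p_i\ge P$ for $i\le T$ and $0\le p_i\le I<P$ for $i>T$. The measure $R^{-1}\sum_i\delta_{p_i}$ converges weakly to a measure $\mu$ whose support contains $I$ and $P$.

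For $I<x<P$ define
$$\psi(x)=\frac wx+\int\frac{p\,d\mu(p)}{x-p},\qquad \Phi(x)=x\,(1+\psi(x))\Big(1+\frac{\psi(x)}\kappa\Big),$$
$$\eta(x)=-x\psi'(x)\Big(\frac1{1+\psi(x)}+\frac1{\kappa+\psi(x)}\Big),$$
and let
$$\mathcal X=\{x\in(I,P):\ \psi(x)>-\min\{1,\kappa\},\ \eta(x)<1\}. \tag{5}$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $YY^\dagger/(RC)$.

**Theorem 1.** *Under Assumption A, the bulks separate if and only if $\mathcal X\neq\emptyset$. More precisely, in probability:*

- *If $\mathcal X\ne\emptyset$, then $\lambda_{T+1}\to\inf\Phi(\mathcal X)$ and $\lambda_T\to\sup\Phi(\mathcal X)$, and these limits differ.*
- *If $\mathcal X=\emptyset$, then $\lambda_T-\lambda_{T+1}\to0$.*

*For fixed $W$, the same holds if the normalized fading coefficients and the noise have any centered iid laws with finite fourth moments.*

The theorem concerns individual eigenvalues, so it also excludes outliers inside the gap. It is proved in Appendix A. The next two statements are proved in Appendix B.

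**Corollary 1.** *Under Assumption A, let $w=0$, let all in-cell powers equal $P$, and let all other powers equal $I>0$. For fixed $\alpha$ and $\kappa$, separation fails whenever $P/I$ is sufficiently close to 1. Now fix $\kappa$ and $t>0$, and put*
$$P/I=1+t\sqrt{\alpha(1+1/\kappa)}.$$
*For all sufficiently small $\alpha$, the bulks separate if $t>(1+L^{1/3})^{3/2}$ and do not separate if $t<(1+L^{1/3})^{3/2}$.*

**Proposition 1.** *In the model (1), let Assumption A hold with $I>0$, and let $S$ contain the $T$ dominant left singular vectors of $Y$. Then*
$$\liminf_{T\to\infty}\frac1{TC}\,\mathsf E\min_{\Lambda\in\mathbb C^{T\times T}}\|X_0-\Lambda S^\dagger Y\|_F^2>0.$$

### B. The Optimal Margin

**Assumption B.** The symbols are uniform on a square QAM constellation $\mathcal A$, the noise power $W$ is fixed, and $(L+1)\alpha<\min\{1,\kappa\}$. The powers may depend on $T$ but lie in a fixed compact subset of $(0,\infty)$. They satisfy $p_k\ge p_i$ for $i\in\mathcal G_k$.

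Define
$$\pi_k=\Pr\Big\{\|\mathbf g_k\|<\max_{i\in\mathcal G_k}\|\mathbf g_i\|\Big\},\qquad p_{\rm opt}=\prod_{k=1}^T(1-\pi_k).$$
A receiver observes (1) and (2). It *succeeds* if it outputs $X_0$ without a single symbol error.

**Theorem 2.** *Let Assumption B hold.*

*(a) Every receiver, even one that knows all powers, succeeds with probability at most $p_{\rm opt}+o(1)$.*

*(b) The receiver of Section III with exhaustive search succeeds with probability at least $p_{\rm opt}-o(1)$.*

*(c) There is a constant $c_0$, depending only on $\mathcal A$, such that (b) also holds with the fast search if $\kappa\ge c_0(L+1)^3\alpha$.*

The proof occupies Appendices C–E. It also shows that whp $\hat G$ is, up to order and rotation of its columns, the least-squares estimate of a receiver that knows the data of all cells.

**Corollary 2.** *Under Assumption B, let all in-cell powers equal $P$ and all other powers equal $I$, with*
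$$\ln(P/I)=t\sqrt{(\ln T)/R}$$
*for a fixed $t\ge0$. If $t<2$, every receiver fails whp. If $t>2$, the receiver in (b) succeeds whp, and so does the one in (c) under the condition stated there.*

## V. Numerical Results

The numbers below are evaluations of the asymptotic formulas, not simulations.

For $T=3$, $R=300$, $C=1000$ and $L=2$, the two approximations in [3] place the separation threshold at $I/P=0.61$ and $I/P=0.78$. With $\alpha=0.01$, $\kappa=10/3$ and $w=0$, the minimum of $\eta$ over the range allowed in (5) is about $0.99$ for $I/P=0.68$ and about $1.07$ for $I/P=0.69$. The true threshold is therefore close to $0.68$. In particular, the bilateral approximation of [3] is not a sufficient condition.

Scaling this system up gives the following margins.

| $(T,R,C)$ | Bulk separation (Theorem 1) | Optimal margin (Corollary 2) |
|---|---|---|
| $(3,\,300,\,10^3)$ | 1.7 dB | 0.53 dB |
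| $(30,\,3000,\,10^4)$ | 1.7 dB | 0.29 dB |
| $(300,\,30000,\,10^5)$ | 1.7 dB | 0.12 dB |

## VI. Summary and Conclusions

Bulk separation is decided exactly by (5). At positive load, subspace projection needs a nonvanishing margin and leaves a mean-square error floor. Under Assumption B, neither limitation is fundamental. The only remaining obstacle is the event that an interferer happens to have a longer channel vector than the user whose pilot it shares.

The constant $c_0$ has not been computed. Polynomial-time recovery for all $\kappa>(L+1)\alpha$ is not established here, and Theorem 2 does not cover interferers of vanishing power.

## Appendix A: Eigenvalue Separation

We use the following facts on sample covariance matrices. Let $\Sigma\succeq0$ be deterministic with bounded norm. Let $\Xi$ have $m$ columns and iid standardized entries with finite fourth moment. Suppose that $m^{-1}\sum_i\delta_{\lambda_i(\Sigma)}$ converges to a finite measure $\nu$. Then $A=\Xi^\dagger\Sigma\Xi/m$ has a limiting eigenvalue law $\nu'$. Put
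$$f(x)=x\Big(1+\int\frac{t\,d\nu(t)}{x-t}\Big).$$

**(F1)** [18] A real $s$ lies outside $\operatorname{supp}\nu'$ if and only if $s=f(x)$ for some nonzero $x\notin\operatorname{supp}\nu$ with $f'(x)>0$. In that case $\int(s-t)^{-1}d\nu'(t)=1/x$.

**(F2)** [19] Let $x>0$ and $f'(x)>0$, and suppose a neighborhood of $x$ eventually contains no eigenvalue of $\Sigma$. Then, almost surely for large $m$, a fixed neighborhood of $f(x)$ contains no eigenvalue of $A$. Moreover, $A$ has as many eigenvalues above $f(x)$ as $\Sigma$ has above $x$.

The hypothesis of [19] is phrased through the supports of the finite-size deterministic laws. It follows from (F1) applied to these laws, since their functions $f$ converge together with their derivatives near $x$. Also $f(x)\ge xf'(x)>0$, and $f(x)$ is not to the left of $\operatorname{supp}\nu'$ because $1/x>0$.

For $x$ as in (F1), it follows that
$$\nu'((f(x),\infty))=\begin{cases}\nu((x,\infty)),&x>0,\\ 1,&x<0.\end{cases} \tag{6}$$
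For $x>0$, apply (F2) to matrices with spectrum in $\operatorname{supp}\nu$. For $x<0$, the derivative $f'(x)=1-\int t^2(x-t)^{-2}d\nu(t)$ stays positive to the left of $x$. By (F1), all of $(-\infty,f(x)]$ is then outside the support.

*Two-stage representation.* Let $D=\mathrm{diag}(p_i)$. Given $X$, the rows of $Y/\sqrt C$ are independent Gaussian vectors with covariance
$$\Sigma=X^\dagger DX/C+(W/C)\mathbf I. \tag{7}$$
We apply the facts twice.

In the first stage, the population matrix is $D$, with $m=C$ and $\nu=\mu/\kappa$. Including the shift by $w/\kappa$, its map is $y(x)=x(1+\psi(x)/\kappa)$. Let $\sigma$ be the limiting law of $\Sigma$.

In the second stage, we condition on $X$. The population matrix is $\Sigma$, with $m=R$ and $\nu=\kappa\sigma$. Call its map $f_2$, and let $\rho$ be the limiting law of $YY^\dagger/(RC)$.

If $y'(x)>0$, then (F1) gives $\int t(y-t)^{-1}d\sigma(t)=y/x-1=\psi/\kappa$. Hence
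$$f_2(y(x))=y(x)(1+\psi(x))=\Phi(x). \tag{8}$$
Direct differentiation gives
$$\Phi'=(1+\psi)(1+\psi/\kappa)(1-\eta)=y'(1+\psi)+y\psi'. \tag{9}$$
Let $\mathcal J$ be the interior of $\{s:\rho((s,\infty))=\alpha\}$. It is an interval in $(0,\infty)$, possibly empty. We show that $\mathcal J=\Phi(\mathcal X)$.

*Sufficiency.* Let $x\in\mathcal X$. Then $y>0$, $1+\psi>0$, $\Phi'>0$ and $\psi'<0$, so (9) forces $y'(x)>0$. By (8), $f_2'(y(x))>0$. Two applications of (F2) show that $\Phi(x)\in\mathcal J$ and that whp
$$\lambda_{T+1}<\Phi(x)<\lambda_T. \tag{10}$$

*Necessity.* Let $s\in\mathcal J$. By (F1), $s=f_2(y)$ with $y\notin\operatorname{supp}\sigma$ and $f_2'(y)>0$. Since $\alpha<1$, (6) gives $y>0$ and $\sigma((y,\infty))=\alpha/\kappa<1$.

The same reasoning in the first stage gives $y=y(x)$ with $x>0$, $x\notin\operatorname{supp}\mu$, $y'(x)>0$ and $\mu((x,\infty))=\alpha$. As $I,P\in\operatorname{supp}\mu$, we get $x\in(I,P)$. By (8), $s=\Phi(x)$ and $\Phi'(x)>0$. Positivity of $y$ and $s$ gives $\psi>-\kappa$ and $\psi>-1$. Thus $x\in\mathcal X$ by (9).

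*Limits.* Weak convergence to $\rho$ shows that whp $\lambda_{T+1}>s$ if $\rho((s,\infty))>\alpha$, and $\lambda_T<s$ if $\rho([s,\infty))<\alpha$. If $\mathcal J$ is empty, both eigenvalues therefore converge to the same quantile. Otherwise these bounds and (10) give convergence to the endpoints of $\mathcal J$.

Finally, let $W$ be fixed and $G=HD^{1/2}$, with $H$ and $N$ not necessarily Gaussian. Since $\|N\|/\sqrt{RC}\to0$, the noise may be dropped. The second stage then applies with $\Xi=H^\dagger$ and population matrix $D^{1/2}XX^\dagger D^{1/2}/C$. This matrix has the same nonzero eigenvalues as $X^\dagger DX/C$, so the proof is unchanged. ∎

## Appendix B: Small Load and Error Floor

*Proof of Corollary 1.* Normalize $I=1$ and put
$$q=-\psi'(x)=\alpha\Big(\frac P{(P-x)^2}+\frac L{(x-1)^2}\Big).$$
The Cauchy–Schwarz inequality gives $\psi^2\le\alpha(P+L)q$. On $\mathcal X$ we also have $q<1+\psi$. For $P\le2$, it follows that $q$ is uniformly bounded on $\mathcal X$ and that $\psi=O(\sqrt\alpha)$ there. Since $q\ge\alpha/(P-1)^2$, the first claim follows.

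Now write $x=1+u\sqrt{\alpha(1+1/\kappa)}$ with $0<u<t$. As $\alpha\to0$,
$$\eta(x)=(1+o(1))\Big(\frac L{u^2}+\frac1{(t-u)^2}\Big).$$
This holds for each fixed $u$ and also uniformly on $\mathcal X$, because $\psi\to0$ in both cases. The minimum of the bracket is $(1+L^{1/3})^3/t^2$. ∎

*Proof of Proposition 1.* Let $\Pi_0$ and $\Pi_T$ project onto the row spaces of $X_0$ and $S^\dagger Y$. Both have rank $T$ whp. The minimum in the statement equals $\|X_0\Pi_T^\perp\|_F^2$.

The matrix $Q=Y^\dagger Y/(RC)$ satisfies $\Pi_TQ\Pi_T^\perp=0$. Therefore
$$\|\Pi_0Q\Pi_0^\perp\|_F^2\le4\|Q\|^2\|\Pi_0-\Pi_T\|_F^2\le\frac{8\|Q\|^2}{\sigma_{\min}(X_0)^2}\|X_0\Pi_T^\perp\|_F^2. \tag{11}$$
Given $X$, the matrix $Q$ is complex Wishart with mean (7). Thus $\mathsf E|Q_{ab}|^2=|\Sigma_{ab}|^2+\Sigma_{aa}\Sigma_{bb}/R$ in every orthonormal basis. The conditional mean of the left side of (11) is therefore at least
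$$\frac{\operatorname{tr}(\Pi_0\Sigma)\operatorname{tr}(\Pi_0^\perp\Sigma)}R\ge\frac{P\|X_0\|_F^2}{RC^2}\sum_{i>T}p_i\|\mathbf x_i\Pi_0^\perp\|^2.$$
The rows $\mathbf x_i$, $i>T$, are independent of $\Pi_0$, and $\sum_{i>T}p_i$ is of order $T$. By Chebyshev's inequality, this lower bound is whp of order $T$.

Also whp, $\|\Sigma\|=O(1)$ and $\sigma_{\min}(X_0)^2$ is of order $C$ [20]. For such $X$, Gaussian tail bounds show that the event that $\|Q\|$ exceeds a large constant contributes $o(1)$ to the conditional mean. Hence (11) bounds $\mathsf E\|X_0\Pi_T^\perp\|_F^2$ below by a positive multiple of $TC$. ∎

## Appendix C: The Exhaustive Search

From now on Assumption B holds. Estimates hold whp and uniformly in the user index. Let $d$ be the minimum distance of $\mathcal A$, and let $\Pi_X$ project onto the row space of $X$.

By the Bai–Yin theorem [20], all $K$ singular values of $G$ and of $X$ are of exact order $\sqrt T$. Moreover, $\|N\|=O(\sqrt T)$ and $\max_k\|\mathbf w_k\|=O(1)$.

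**Lemma 1.** *We have $\|\Pi-\Pi_X\|=O(T^{-1/2})$ and $\max_i\|\mathbf x_i\Pi^\perp\|_\infty=O(\sqrt{(\ln T)/T})$.*

*Proof.* The $K$-th singular value of $GX$ is of order $T$. By Wedin's theorem, the dominant $K$-dimensional left and right singular spaces of $Y$ are within $O(T^{-1/2})$ of those of $GX$. This proves the first claim.

Let $S_K$ contain the $K$ dominant left singular vectors of $Y$, and put $\Lambda=(S_K^\dagger G)^{-1}S_K^\dagger$. Then $\Lambda G=\mathbf I$, and $\Lambda-G^+=\Lambda(\mathbf I-GG^+)$ has norm $O(1/T)$. Since $\Lambda Y\Pi^\perp=0$,
$$X\Pi^\perp=-\Lambda N\Pi^\perp=-G^+N\Pi_X^\perp+O(T^{-1/2})$$
in spectral norm. Given $G$ and $X$, the entries of $G^+N\Pi_X^\perp$ are centered Gaussian with variance $O(1/T)$. A union bound finishes the proof. ∎

**Lemma 2.** *Whp, $\mathcal S=\{\omega\mathbf x_i:\omega\in\mathcal U,\ i\le K\}$.*

*Proof.* Lemma 1 shows that each $\omega\mathbf x_i$ lies in $\mathcal S$. For the converse, we adapt the counting idea of [21] to noisy observations.

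*Counting.* Split $X=[X'\,|\,X'']$, where $X'$ has $\lfloor(K+C)/2\rfloor$ columns and $X''$ has the remaining $m''$. The singular values of $X'$ are of order $\sqrt T$, and $m''$ is of order $C$.

Let $\mathbf x=[\mathbf x'\,|\,\mathbf x'']\in\mathcal S$. By Lemma 1, $\|\mathbf x\Pi_X^\perp\|=O(C^{1/6})$. Hence $\mathbf b=\mathbf x'X'^+$ satisfies
$$\|\mathbf b\|=O(1),\qquad\|\mathbf x-\mathbf bX\|=O(C^{1/6}).$$
Put $r=C^{-1/4}$. All but $O(C^{5/6})$ entries of $\mathbf bX''$ lie within $r$ of $\mathcal A$.

Let $q(\mathbf b)$ be the probability that $\mathbf b\mathbf s$ lies within $r$ of $\mathcal A$ for a fresh uniform $\mathbf s\in\mathcal A^K$. Given $X'$, there are at most $|\mathcal A|^C$ possible vectors $\mathbf b$. If $q(\mathbf b)\le q_0$, then half or more of the entries of $\mathbf bX''$ lie within $r$ of $\mathcal A$ with probability at most $(2\sqrt{q_0})^{m''}$. For a small constant $q_0>0$, a union bound shows that whp every $\mathbf x\in\mathcal S$ has $q(\mathbf b)>q_0$.

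*Sparsity.* For independent real variables $\xi_i$ with independent copies $\xi_i'$, Esseen's inequality [22] states that
$$\sup_a\Pr\Big\{\Big|\sum_i\xi_i-a\Big|\le r\Big\}\le c\Big(\sum_i\mathsf E\min\{(\xi_i-\xi_i')^2/r^2,1\}\Big)^{-1/2}$$
with an absolute constant $c$. Take $\xi_i=\mathrm{Re}(b_is_i)$. The left side is at least $q_0/|\mathcal A|$. The difference of two symbols takes each of the values $d$ and $\mathrm jd$ with positive probability. Therefore
$$\sum_i\min\{|b_i|^2/r^2,1\}\le h$$
for a constant integer $h$. Let $\tilde{\mathbf b}$ retain the $h$ largest coordinates of $\mathbf b$. Then $\|\mathbf b-\tilde{\mathbf b}\|\le r\sqrt h$, and so $\|\mathbf x-\tilde{\mathbf b}X\|=O(C^{1/4})$.

*A single user.* By Hoeffding's inequality, whp every pattern in $\mathcal A^h$ occurs at least $C/(2|\mathcal A|^h)$ times in every set of $h$ rows of $X$. Viewing $\tilde{\mathbf b}$ as a bounded vector in $\mathbb C^h$, we obtain
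$$\max_{\mathbf a\in\mathcal A^h}\operatorname{dist}(\tilde{\mathbf b}\mathbf a,\mathcal A)=O(C^{-1/4}).$$
The left side is continuous in $\tilde{\mathbf b}$ and vanishes only if $\sum_i\tilde b_i\mathcal A\subset\mathcal A$. Two nonzero coefficients would produce at least $2|\mathcal A|-1$ different sums, and $0\notin\mathcal A$. So at a zero exactly one coefficient is nonzero, and it belongs to $\mathcal U$.

By compactness, $\mathbf e=\mathbf x-\omega\mathbf x_i$ has norm $o(\sqrt C)$ for some $i$ and $\omega\in\mathcal U$. Its nonzero entries have modulus at least $d$, so its support $J$ has size $o(C)$.

*No remaining errors.* Suppose $\mathbf e\neq0$. Both $\mathbf x$ and $\omega\mathbf x_i$ lie in $\mathcal S$, so
$$\|\mathbf e\Pi^\perp\|^2=\mathbf e\Pi^\perp\mathbf e^\dagger\le2C^{-1/3}\|\mathbf e\|_1\le2C^{-1/3}\|\mathbf e\|^2/d.$$
By Lemma 1, $\|\mathbf e-\mathbf aX\|=o(\|\mathbf e\|)$ for some $\mathbf a$. Restricting to the columns outside $J$ gives $\|\mathbf aX_{J^c}\|=o(\|\mathbf e\|)$.

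We now use [23, Theorem 3.4]. For a matrix with $O(C)$ rows and columns, iid centered sub-Gaussian real and imaginary parts, and aspect ratio bounded away from one, it bounds the least singular value below by a constant times the square root of the larger dimension, except with probability exponentially small in that dimension. A union bound gives $\sigma_{\min}(X_{J^c})\ge c\sqrt C$ for all $|J|\le\theta C$, if $\theta>0$ is small. Thus $\|\mathbf aX\|=o(\|\mathbf e\|)$, a contradiction. ∎

## Appendix D: The Fast Search

We show that for large $c_0$, whp the fast search lists only vectors $\omega\mathbf x_i$ with $\omega\in\mathcal U$, and at least one for each $i$.

In this appendix $c$ denotes constants that depend only on $\mathcal A$. The number $\delta$ has a positive limit, so terms that vanish as $T\to\infty$ are eventually smaller than $\delta$. The hypothesis of Theorem 2(c) gives $n\delta\le2/\sqrt{c_0}$ for large $T$.

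*Step 1.* We have $\|F\|=O(T^{-1/2})$. Let $X_1$ consist of the columns $\mathcal C_1$ of $X$, and put $B=FG$. Then $BX_1/\sqrt m=V_1^\dagger+O(T^{-1/2})$. The singular values of $X_1/\sqrt m$ lie in $[1-2\delta,1+2\delta]$ whp [20]. Hence the unitary polar factor $U=[\mathbf u_1,\dots,\mathbf u_K]$ of $B$ satisfies
$$\|B-U\|\le3\delta. \tag{12}$$
We condition on $G$, the first block and the pilot noise, with these bounds in force.

**Lemma 3.** *Let $j\in\{2,3\}$, and let the unit vector $\mathbf v$ be independent of the data and noise in $\mathcal C_j$. With probability at least $1-2e^{-K}$,*
$$\Big\|M_j(\mathbf v)-\sum_i|\mathbf u_i^\dagger\mathbf v|^2\,\mathbf u_i\mathbf u_i^\dagger\Big\|\le c\delta.$$

*Proof.* The vectors $\mathbf z_\ell$, $\ell\in\mathcal C_j$, are iid copies of $\mathbf z=B\mathbf s+F\mathbf n$, where $\mathbf s$ and $\mathbf n$ are a data and a noise column. For every unit vector $\mathbf u$ and $q\ge2$, the $L^q$ norm of $\mathbf u^\dagger\mathbf z$ is at most $c\sqrt q$. By (12), the $L^4$ norm of $\mathbf u^\dagger(\mathbf z-U\mathbf s)$ is at most $c\delta$. Put
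$$\zeta=\min\{|\mathbf v^\dagger\mathbf z|^2,1/\delta\}\,|\mathbf u^\dagger\mathbf z|^2.$$
Removing the truncation changes $\mathsf E\zeta$ by at most $\delta\,\mathsf E|\mathbf v^\dagger\mathbf z|^4|\mathbf u^\dagger\mathbf z|^2\le c\delta$. Then replacing $\mathbf z$ by $U\mathbf s$ changes it by at most $c\delta$, by Hölder's inequality. By (4), $\mathsf EM_j(\mathbf v)$ is within $c\delta$ of the stated matrix.

For integers $q\ge2$,
$$\mathsf E\zeta^q\le\delta^{2-q}\,\mathsf E|\mathbf v^\dagger\mathbf z|^4|\mathbf u^\dagger\mathbf z|^{2q}\le c^qq!\,\delta^{2-q}.$$
By Bernstein's inequality, the average of $m$ copies of $\zeta$ is within $c(\sqrt{t/m}+t/(\delta m))$ of its mean, except with probability $2e^{-t}$. For $t=6K$ this deviation is at most $c\delta$. A union bound over a $1/4$-net of at most $9^{2K}$ unit vectors $\mathbf u$ completes the proof. ∎

The algorithm makes $O(T\ln T)$ evaluations of $M_2$ and $M_3$, and each argument has the required independence. So whp the bound of Lemma 3 holds for all of them.

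*Step 2.* By (2) and (12), $\|\mathbf v_k-U\mathbf 1_k/\sqrt n\|\le c\delta$. Thus $M_2(\mathbf v_k)$ is within $c\delta$ of $E_k/n$, where $E_k=\sum_{i\in\mathcal G_k}\mathbf u_i\mathbf u_i^\dagger$. By the Davis–Kahan theorem, the projector $\hat E_k$ onto $\mathcal V_k$ satisfies $\|\hat E_k-E_k\|\le cn\delta$. For large $c_0$, this gives $\|\hat E_k\mathbf u_i\|^2\ge8/9$ for all $i\in\mathcal G_k$.

*Step 3.* A uniform unit vector in $\mathbb C^n$ has squared overlap at least $3/4$ with a given unit vector with probability $4^{-L}$. So for each $i\in\mathcal G_k$, each draw from $\mathcal V_k$ satisfies $|\mathbf u_i^\dagger\mathbf v|^2\ge2/3$ with probability at least $4^{-L}$. Except with probability $1/K$, this happens at least once for every user. By Lemma 3, these draws are kept.

Conversely, every kept draw has one weight $|\mathbf u_i^\dagger\mathbf v|^2\ge3/5-c\delta$. The weights sum to one, so all others are at most $2/5+c\delta$. By the Davis–Kahan theorem, $\mathbf u$ is within $c\delta$ of a phase multiple of this $\mathbf u_i$. Hence every kept vector corresponds to a user, and every user occurs.

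*Step 4.* Since $\|X\|\le2\sqrt C$ and $\|FN\|=O(1)$, the row $\mathbf u^\dagger FY$ is within $c\delta\sqrt C$ of a phase multiple of $\mathbf x_i$. After the best rotation, it is within $c\delta\sqrt C$ both of $\mathcal A^C$ and of some $e^{\mathrm j\varphi}\mathbf x_i$.

Whp, at least a fraction $2/|\mathcal A|$ of the entries of every row are corner points $a$ of $\mathcal A$. The four corners are the only points of modulus $|a|$, so
$$\min_{\omega\in\mathcal U}|e^{\mathrm j\varphi}-\omega|\le c\operatorname{dist}(e^{\mathrm j\varphi}a,\mathcal A)\le c\delta.$$
The first rounding therefore differs from some $\omega\mathbf x_i$ in at most $c\delta^2C$ positions.

Fix $\theta\in(0,1/2)$. For a given set $J$ of columns, $\|X_J\|\le c(\sqrt K+\sqrt{|J|}+t)$ except with probability $2e^{-t^2}$ [24, Theorem 4.4.5]. Take a union bound over $J$, and use $\sigma_{\min}(X)\ge\sqrt C/2$ and Lemma 1. Whp, every $\mathbf e$ with at most $\theta C$ nonzero entries then satisfies
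$$\|\mathbf e\Pi\|^2\le c\,(\delta^2+\theta\ln(e/\theta))\,\|\mathbf e\|^2.$$

Let $\hat{\mathbf x}=\omega\mathbf x_i+\mathbf e$ have $h\le\theta C$ errors, so that $\|\mathbf e\|^2\le ch$. We have
$$\hat{\mathbf x}\Pi-\omega\mathbf x_i=\mathbf e\Pi-\omega\mathbf x_i\Pi^\perp.$$
By Lemma 1, an error at position $\ell$ after rounding requires $|(\mathbf e\Pi)_\ell|\ge d/4$. The next iterate thus has at most $c(\delta^2+\theta\ln(e/\theta))h$ errors.

Choose $\theta$ small and then $c_0$ large, both depending only on $\mathcal A$. Then this number is at most $h/2$, and the first rounding has at most $\theta C$ errors. After $\lceil\log_2C\rceil$ iterations no error remains. ∎

## Appendix E: Identification and Converse

*Proof of Theorem 2(b) and (c).* Whp no two rows of $X$ agree up to a factor in $\mathcal U$. By Appendix C or D, $\hat X=\Omega X$, where $\Omega$ is a permutation matrix with its ones replaced by elements of $\mathcal U$. Hence
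$$\hat G=\tilde G\Omega^\dagger,\qquad\tilde G=G+NX^+,\qquad\|NX^+\|=O(1).$$
It follows that $\hat G^+\mathbf r_k=\Omega\mathbf 1_k+O(T^{-1/2})$. Rounding therefore recovers all pilot groups and rotations.

Given $G$ and $X$, the variable $\mathbf g_i^\dagger(\tilde{\mathbf g}_i-\mathbf g_i)$ is centered Gaussian with variance $O(1)$. So $\|\tilde{\mathbf g}_i\|^2=\|\mathbf g_i\|^2+O(\sqrt{\ln T})$ for all $i$. Put $\epsilon=(\ln T)/T$. Apart from an event of vanishing probability, the receiver succeeds if for every $k$
$$(1-\epsilon)\|\mathbf g_k\|^2>\max_{i\in\mathcal G_k\setminus\{k\}}\|\mathbf g_i\|^2. \tag{13}$$
These $T$ events are independent. Let $\pi_k'\ge\pi_k$ be the probability that (13) fails.

The variable $\Gamma=\|\mathbf g_k\|^2/p_k$ has the gamma distribution with shape $R$. The ratio of the densities of $(1-\epsilon)\Gamma$ and $\Gamma$ at $u$ is $(1-\epsilon)^{-R}e^{-u\epsilon/(1-\epsilon)}$. This is $1+o(1)$ uniformly for $|u-R|\le R^{2/3}$. The remaining range has probability $o(1/T)$ under both laws. Thus $\pi_k'-\pi_k\le o(1)\pi_k+o(1/T)$ uniformly in $k$, and
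$$p_{\rm opt}-\prod_k(1-\pi_k')\le\sum_k(\pi_k'-\pi_k)\prod_{l\ne k}(1-\pi_l)=o(1).$$
Here we used that $\sum_k\pi_k\prod_{l\neq k}(1-\pi_l)\le1$, since it is the probability that exactly one of $T$ independent events occurs. ∎

*Proof of Theorem 2(a).* Let a genie reveal all noise and, for each $k$, the pairs $(\mathbf g_i,\mathbf x_i)$, $i\in\mathcal G_k$, in uniformly random order. Both (1) and (2) are functions of this information. The rows of $X$ are distinct except with probability $K^2|\mathcal A|^{-C}$. When they are distinct, success requires naming the in-cell user in every list.

Given the revealed information, the $T$ orders are independent. In list $k$, let $\tau$ assign the listed vector $\mathbf h_{\tau(i)}$ to user $i$. Its posterior weight is proportional to
$$\exp\Big(-\sum_{i\in\mathcal G_k}\|\mathbf h_{\tau(i)}\|^2/p_i\Big).$$
Suppose $\|\mathbf h_a\|\ge\|\mathbf h_b\|$. Exchanging $a$ and $b$ maps the assignments with $\tau(k)=b$ bijectively onto those with $\tau(k)=a$. It does not decrease their weights, because $p_k\ge p_i$.

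The best decision is therefore the longest vector in each list. All these decisions are correct with probability $p_{\rm opt}$. ∎

*Proof of Corollary 2.* Let $\Gamma,\Gamma'$ be independent gamma variables with shape $R$, and put $\pi=\Pr\{\ln(\Gamma'/\Gamma)>\ln(P/I)\}$. Then $\pi\le\pi_k\le L\pi$.

The density of $\ln(\Gamma'/\Gamma)$ is proportional to $\cosh(u/2)^{-2R}$. The function $2\ln\cosh(u/2)$ is convex and equals $u^2/4+O(u^4)$. Laplace's method gives $\pi=T^{-t^2/4+o(1)}$. Hence $p_{\rm opt}\to1$ for $t>2$ and $p_{\rm opt}\to0$ for $t<2$. ∎
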